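\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\bN}{\overline{\mathcal N}}

\title{Information-Theoretic Decentralized Secure Aggregation\\ with User Dropouts over Arbitrary Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies two-round decentralized secure aggregation (DSA) on an arbitrary graph of minimum degree at least $U$. A user must recover the input sum of the first-round survivors in its closed neighborhood whenever $U$ members of that neighborhood, itself included, complete both rounds. Each user may collude with any $T$ others. The optimal rates were known for the complete graph. We show that on every graph DSA is feasible if and only if $m=U-T-1-\beta\ge1$, where $\beta$ is the largest number of neighbors of a user that cannot detect the dropout of one other given neighbor. The optimal first-round rate is then $1$. The optimal second-round rate is exactly $1/m$ per link if neighbors may be sent different messages, and it lies between $1/m$ and $(T+1)/m$ for a single broadcast. When all users learn the set of first-round survivors, we determine the broadcast rate exactly on every graph for $T\le1$, exactly for every $T$ under a bound on the overlap of neighborhoods, and asymptotically on dense random graphs for fixed $T$ and $U$ linear in the number of users. In the same setting, deleting $T$ disjoint links from a large complete graph attains the factor $T+1$, and computing the optimal broadcast rate is NP-hard.
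\end{abstract}

\section{Introduction}
In federated learning, secure aggregation allows a sum of local models to be computed while the individual models stay hidden~\cite{bonawitz}. Zhao and Sun~\cite{zhaosun} found its optimal communication rates in a two-round model with a server, user dropouts and collusion. LightSecAgg~\cite{light} attains these rates by encoding each user's mask separately and adding the coded pieces.

Decentralized secure aggregation (DSA) removes the server and makes every user a decoder~\cite{dsa}. The work closest to ours is that of Li, Zhang, Zhao, Yu and Caire~\cite{source}. They consider $K$ fully connected users, of whom at least $U\le K-1$ survive and each may collude with $T$ others. Their main theorem says that DSA is feasible exactly when $U>T+1$, and that the rate region of the two rounds is then
\begin{equation}
R_1\ge1,\qquad R_2\ge\frac1{U-T-1}.\label{eq:old}
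\end{equation}
They ask how feasibility and rates depend on the topology when the network is not fully connected. Later work on dropouts treats sparsified inputs~\cite{topk} and the cost of key distribution~\cite{zhu}, again for one common aggregate.

On a general graph, a user aggregates over its own neighborhood. Practical protocols exist for this task~\cite{cesar}. Its information-theoretic study began with~\cite{tsa}, which treats several regular graphs in one round, without dropouts or collusion. Rings with pairwise keys are solved in~\cite{ring}, where general graphs and dropouts are also listed as open.

This paper extends the theorem of~\cite{source} to arbitrary graphs. Two effects arise that are absent from the complete graph. First, a user may not know that a neighbor of its neighbor has dropped out. Second, colluding users want different sums, so one broadcast may have to unlock several of them.

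\subsection{Summary of Contributions}
Throughout, the minimum degree is at least $U$, which is the analogue of $U\le K-1$.
\begin{itemize}
\item We give the exact feasibility condition for every graph, every $U$ and $T$, and every pattern of dropout detection in which neighbors detect each other. In the same generality we find the exact rate region for per-link messages, and the optimal broadcast rate within a factor $T+1$ (Theorem~\ref{thm:main}). The region~\eqref{eq:old} is a special case.
\item When all users learn the surviving set, we find the exact broadcast region on every graph for $T=1$ (Theorem~\ref{thm:one}), and for every $T$ when neighborhoods have limited overlap (Theorem~\ref{thm:overlap}). For fixed $T$ and $U$ linear in $K$, we find its asymptotics on dense random graphs (Theorem~\ref{thm:random}).
\item In that setting the factor $T+1$ is sharp, and computing the optimal broadcast rate is NP-hard (Corollaries~\ref{cor:links} and~\ref{cor:hard}).
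\end{itemize}
In the remaining cases we obtain bounds on the broadcast rate, and not its exact value.

Several of our tools come from earlier work. The converse compares two surviving sets, as in~\cite{zhaosun,source}, and the schemes add one key component per input, as in~\cite{light}. The $(T+1)$-wise independent projections in Section~\ref{sec:ach1} are in the spirit of the distributed key centers of Naor, Pinkas and Reingold~\cite{npr}. The passage from flows to generic matrices is standard in network coding~\cite{km}, and related counting conditions govern distributed multi-user secret sharing~\cite{dmuss}.

\section{Problem Statement}
The $K\ge3$ users are the vertices of a simple undirected graph $G$ on $[K]=\{1,\dots,K\}$, with adjacency matrix $(a_{ui})$. User $u$ has neighbor set $\cN_u$, degree $d_u$ and closed neighborhood $\bN_u=\cN_u\cup\{u\}$. We fix integers $T\ge0$ and $1\le U\le\min_u d_u$. We write $W_{\cA}=(W_i)_{i\in\cA}$ and $W_{-i}=W_{[K]\setminus\{i\}}$, and similarly for other variables. Also $z^+=\max\{z,0\}$, and entropies are in $q$-ary units.

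User $u$ has an input $W_u$ and a key $Z_u$. The inputs are independent and uniform on $\F_q^L$. The keys are supplied by a dealer who knows $G$. They may be arbitrarily correlated, and they are independent of the inputs.

\textbf{First Round:} User $u$ broadcasts to its neighbors a message $X_u\in\F_q^{L_X}$, which is a function of $(W_u,Z_u)$. The survivors form an arbitrary set $\cU_1$ with $|\cU_1|\ge U$.

Each user $i$ has a fixed \emph{detection set} $\cD_i\supseteq\bN_i$, consisting of the users who learn whether $i\in\cU_1$. Under \emph{local detection}, $\cD_i=\bN_i$, so users know only what they hear. Under \emph{global detection}, $\cD_i=[K]$, as when the surviving set is announced.

\textbf{Second Round:} User $x\in\cU_1$ broadcasts to its neighbors a message $Y_x^{\cU_1}\in\F_q^{L_Y}$. It is a function of $W_x$, $Z_x$, $X_{\cN_x\cap\cU_1}$ and the detected set $\{i\in\cU_1:x\in\cD_i\}$. The survivors form a set $\cU_2\subseteq\cU_1$.

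\textbf{Correctness:} Let $S_u^{\cU_1}=\sum_{i\in\bN_u\cap\cU_1}W_i$. Whenever $u\in\cU_2$ and $|\bN_u\cap\cU_2|\ge U$, we require
\begin{equation}
H\big(S_u^{\cU_1}\,\big|\,X_{\cN_u\cap\cU_1},Y^{\cU_1}_{\cN_u\cap\cU_2},W_u,Z_u\big)=0.\label{eq:cor}
\end{equation}

\textbf{Security:} A \emph{coalition} is a nonempty set $\cC$ of at most $T+1$ users, that is, a user and its colluders. It sees every message in the network, including delayed ones, and it may learn the sums of all its members, surviving or not. For every $\cU_1$ and every coalition, we require
\begin{equation}
I\big(W_{[K]};X_{[K]},Y^{\cU_1}_{\cU_1}\,\big|\,S^{\cU_1}_{\cC},W_{\cC},Z_{\cC}\big)=0.\label{eq:sec}
\end{equation}
Let $\Lambda$ be the linear map $W_{[K]}\mapsto(S^{\cU_1}_{\cC},W_{\cC})$. Since keys and inputs are independent, \eqref{eq:sec} holds if and only if the law of $(X_{[K]},Y^{\cU_1}_{\cU_1},Z_{\cC})$ given $W_{[K]}=w$ depends only on $\Lambda w$.

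\textbf{Rates:} A pair $(R_1,R_2)$ is achievable if some scheme satisfies \eqref{eq:cor} and \eqref{eq:sec} with $L_X/L\le R_1$ and $L_Y/L\le R_2$. The closure of the achievable set is $\cR^*$, and $R_2^*$ is the infimum of its second coordinate. We define $\cR^*_{\rm link}$ in the same way, except that a user may send a different second-round message of $L_Y$ symbols to each neighbor. The coalition then sees all of these messages.

\begin{remark}[Relation to the Fully Connected Model]\label{rem:model}
For the complete graph, the broadcast model is that of~\cite{source}, except that second-round messages may use overheard messages. Our schemes never use this freedom. As in~\cite{source}, the decoder in~\eqref{eq:cor} may depend on $\cU_1$. It needs only its own detected set and those of the users it hears, since these determine the variables in~\eqref{eq:cor}. A $K$-bit header conveys such a set at vanishing rate.
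\end{remark}

\begin{remark}[A Total Dropout Budget]\label{rem:budget}
On a $d$-regular graph, our converse proofs use only executions with at most $D=d+1-U$ dropouts in the whole network. They therefore also apply to schemes designed for at most $D$ dropouts in total.
\end{remark}

\section{Main Results}
Define
\begin{equation}
\beta=\max_{u\in[K]}\ \max_{i\in\cN_u}|\cN_u\setminus\cD_i|,\qquad m=U-T-1-\beta.
\end{equation}
Users $u$ and $v$ are \emph{twins} if $\cN_u\setminus\{v\}=\cN_v\setminus\{u\}$. This says that exchanging $u$ and $v$ is an automorphism of $G$, so it is an equivalence relation. Let $\nu$ be the number of twin classes, also called the neighborhood diversity~\cite{lampis}.

\begin{theorem}\label{thm:main}
Let $G$ be any graph of minimum degree at least $U\ge1$, with any detection sets $\cD_i\supseteq\bN_i$ and any $T\ge0$. If $m\le0$, then $\cR^*=\cR^*_{\rm link}=\emptyset$. If $m\ge1$, then
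\begin{align}
\cR^*_{\rm link}&=\{(R_1,R_2):R_1\ge1,\ R_2\ge1/m\},\\
\cR^*&=\{(R_1,R_2):R_1\ge1,\ R_2\ge R_2^*\},\qquad
\frac1m\le R_2^*\le\frac{\min\{T+1,\nu\}}m.\label{eq:main}
\end{align}
\end{theorem}

We note two consequences.

\emph{1) Optimal Rates:} The complete graph has $\beta=0$ and $\nu=1$, which gives~\eqref{eq:old}. The bounds in~\eqref{eq:main} also meet on every graph when $T=0$.

\emph{2) Infeasibility:} Under global detection $\beta=0$, so the threshold $U>T+1$ does not depend on the graph. Under local detection, feasibility is governed by triangles. For a $d$-regular graph with $D=d+1-U$, we have $m=\lambda+1-D-T$, where $\lambda$ is the least number of triangles containing an edge. Thus DSA is feasible exactly when every edge lies in at least $D+T$ triangles.

The next results determine $R_2^*$ under global detection. For $u\ne v$, put
\[
c_{uv}=|\cN_u\cap\cN_v|,\qquad k_{uv}=U-1-a_{uv},\qquad \tau_{uv}=2k_{uv}-\min\{c_{uv},k_{uv}\}.
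\]
Let $\tau$ be the minimum of $\tau_{uv}$ over pairs that are not twins, with $\tau=\infty$ if there is no such pair.

\begin{theorem}\label{thm:one}
Assume global detection, $T=1$ and $U\ge3$. For every graph of minimum degree at least $U$,
\begin{equation}
R_2^*=\max\Big\{\frac1{U-2},\ \frac2\tau\Big\}.
\end{equation}
\end{theorem}

For $t\in[T+1]$, a coalition $\cC$ and a nonempty $\cB\subseteq\cC$, define
\begin{equation}
E_t(\cB,\cC)=\sum_{u\in\cB}|\cN_u\cap\cC|+\sum_{x\notin\cC}\big(|\cN_x\cap\cB|-t\big)^+,\qquad
\epsilon_t=\max_{\cB,\cC}\frac{E_t(\cB,\cC)}{|\cB|}.\label{eq:eps}
\end{equation}
The first sum counts colluding neighbors. The second counts the decoders in $\cB$ that a sender serves in excess of $t$.

\begin{theorem}\label{thm:overlap}
Assume global detection, minimum degree at least $U$, and $U>T+1$. Then $R_2^*\le t/(U-1-\epsilon_t)$ for every $t\in[T+1]$ with $\epsilon_t<U-1$. Suppose in addition that
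\begin{equation}
\Big|\cN_u\cap\bigcup_{v\in\cC\setminus\{u\}}\bN_v\Big|<U\quad\text{for every coalition $\cC$ and every $u\in\cC$}.\label{eq:overlap}
\end{equation}
Then $\epsilon_1<U-1$ and
\begin{equation}
R_2^*=\frac1{U-1-\epsilon_1}.
\end{equation}
\end{theorem}

Condition~\eqref{eq:overlap} holds, for instance, if all $c_{uv}\le c$ and $U>T(c+1)$. Under it, \eqref{eq:old} remains true with $T$ replaced by $\epsilon_1$. With heavier overlap, larger values of $t$ become useful.

\begin{theorem}\label{thm:random}
Assume global detection. Fix $T\ge0$ and $0<\sigma<p<1$. Let $G$ contain each edge independently with probability $p$, and let $U=\lfloor\sigma K\rfloor$. As $K\to\infty$, the minimum degree is at least $U$ with probability tending to one, and $KR_2^*\to1/r$ in probability, where
\begin{equation}
r=\max_{t\in[T+1]}\frac1t\Big(\sigma-\frac{\E(J-t)^+}{T+1}\Big),\qquad J\sim{\rm Binomial}(T+1,p).
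\end{equation}
\end{theorem}

For example, $p=1/2$ and $T=2$ give $r=\max\{\sigma-\frac5{24},\ \frac\sigma2-\frac1{48},\ \frac\sigma3\}$.

\begin{corollary}\label{cor:links}
Assume global detection, $U>T+1$, $0\le j\le T$ and $K\ge U+j+1$. If $G$ is the complete graph with $j$ disjoint edges removed, then $R_2^*=(j+1)/(U-T-1)$.
\end{corollary}

So with collusion, one missing link doubles the rate in~\eqref{eq:old}. Taking $j=T$ shows that, under global detection, the worst case over all graphs is exactly $(T+1)/(U-T-1)$.

\begin{corollary}\label{cor:hard}
Computing $R_2^*$ from $(G,U,T)$ is NP-hard, even under global detection and condition~\eqref{eq:overlap}.
\end{corollary}

\section{Achievability Proofs}
We first reduce the design problem to linear algebra and then give three constructions. From now on $k=U-1$.

The constructions work over a large finite extension $\F$ of $\F_q$, whose symbols are blocks of $\F_q$-symbols. This preserves sums and rates. We use the following fact. Suppose that finitely many matrices depend polynomially on some parameters, and that each has full row rank for some choice of them. Then one choice over a large enough extension gives them all full row rank, because a product of nonzero minors is a nonzero polynomial.

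\subsection{Two Reductions}
The first lemma uses the familiar device of precomputing on random inputs~\cite{beaver}. Together with the bound $R_1\ge1$, it gives the product form of $\cR^*$ in~\eqref{eq:main}.

\begin{lemma}\label{lem:first}
If $(R_1,R_2)$ is achievable, then so is $(1,R_2)$.
\end{lemma}
\begin{IEEEproof}
The dealer runs the first round of the given scheme on independent uniform dummy inputs $M_{[K]}$, obtaining messages $\tilde X_{[K]}$. The new key of user $u$ is $(M_u,Z_u,\tilde X_{[K]})$. User $u$ first sends $W_u+M_u$ and then its second-round message from the dummy execution. A decoder recovers its sum of dummy inputs, and hence its sum of real inputs.

For security, let $V=(M_{\cC},Z_{\cC},\tilde X_{[K]},Y^{\cU_1}_{\cU_1})$. Then
\[
\Pr[W_{[K]}+M_{[K]}=z,\ V=v\mid W_{[K]}=w]=q^{-KL}\Pr[V=v\mid M_{[K]}=z-w].
\]
The given scheme is secure, so the right side depends on $w$ only through $\Lambda w$.
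\end{IEEEproof}

For $y\in(\F^\ell)^K$, write $y(x)\in\F^\ell$ for its block at user $x$, and $y|_u$ for its restriction to $\cN_u$.

\begin{lemma}\label{lem:coset}
Suppose that subspaces $\cV_u\subseteq(\F^\ell)^{\cN_u}\times\F^n$, $u\in[K]$, have the following properties.
\begin{itemize}
\item[(P1)] If $(y,s)\in\cV_u$ and $y$ vanishes at $k$ neighbors of $u$, then $s=0$.
\item[(P2)] For every coalition $\cC$, every $i\notin\cC$ and every $s\in\F^n$, there is $y\in(\F^\ell)^K$ that vanishes outside $\cD_i\setminus\cC$ and satisfies $(y|_u,a_{ui}s)\in\cV_u$ for all $u\in\cC$.
\end{itemize}
Then $(1,\ell/n)$ is achievable.
\end{lemma}
\begin{IEEEproof}
The inputs lie in $\F^n$. The dealer draws the following independently: uniform masks $M_i\in\F^n$, a uniform $F_0\in(\F^\ell)^K$, and for each $i\in[K]$ a vector $F_i\in(\F^\ell)^K$ that is uniform among those vanishing outside $\cD_i$. The key $Z_u$ consists of $M_u$, the blocks $F_0(u),\dots,F_K(u)$, and the cosets
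\begin{equation}
(F_0|_u,0)+\cV_u,\qquad (F_i|_u,a_{ui}M_i)+\cV_u\quad(i\in[K]).\label{eq:cosets}
\end{equation}
Only the cosets, that is, the syndromes, are stored. Put $Y=F_0+\sum_{i\in\cU_1}F_i$. The messages are
\[
X_x=W_x+M_x,\qquad Y_x^{\cU_1}=Y(x).
\]
User $x$ can compute $Y(x)$ because $F_i(x)=0$ unless $x\in\cD_i$.

\emph{Correctness:} By adding cosets, user $u$ obtains the coset of $(Y|_u,\sum_{i\in\cU_1}a_{ui}M_i)$. By (P1), all elements of this coset that agree with $Y$ at $k$ given neighbors have the same second component. So $u$ finds $\sum_{i\in\cN_u\cap\cU_1}M_i$. It subtracts this from $\sum_{i\in\cN_u\cap\cU_1}X_i$ and adds $W_u$.

\emph{Security:} Fix $\cU_1$ and $\cC$, and consider input tuples $w$ and $w+\Delta$ with $\Lambda\Delta=0$. Thus $\Delta_u=0$ and $\sum_{i\in\cU_1}a_{ui}\Delta_i=0$ for every $u\in\cC$. For $i\notin\cC$, take $y^i$ from (P2) with $s=\Delta_i$. For $i\in\cC$, put $y^i=0$. The translation
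\[
M_i\mapsto M_i-\Delta_i,\qquad F_i\mapsto F_i-y^i\quad(i\in[K]),\qquad F_0\mapsto F_0+\sum_{i\in\cU_1}y^i
\]
preserves the dealer's distribution. Combined with $w\mapsto w+\Delta$, it leaves every message unchanged.

It also leaves $Z_u$ unchanged for $u\in\cC$. Indeed, $M_u$ and the blocks at $u$ do not move. The $i$th representative in~\eqref{eq:cosets} moves by $-(y^i|_u,a_{ui}\Delta_i)\in\cV_u$, and the representative $(F_0|_u,0)$ moves by
\[
\Big(\sum_{i\in\cU_1}y^i|_u,\ 0\Big)=\sum_{i\in\cU_1}(y^i|_u,a_{ui}\Delta_i)\in\cV_u.
\]
The coalition's view therefore has the same law under $w$ and $w+\Delta$, which proves~\eqref{eq:sec}.
\end{IEEEproof}

\subsection{Example 1: $K=5$, $U=3$, $T=1$, One Missing Link}
Remove the edge $\{1,2\}$ from the complete graph and assume global detection. The twin classes are $\{1,2\}$ and $\{3,4,5\}$. Take $n=1$, $\ell=2$ and distinct nonzero $\alpha_1,\dots,\alpha_5\in\F$. Users $1,2$ read the first symbol of each block, and users $3,4,5$ read the second. A pair $(y,s)$ lies in $\cV_u$ if, for some polynomial $f$ of degree at most $2$ with $f(\alpha_u)=0$ and $f(0)=s$, the symbol that $u$ reads at each neighbor $x$ is $f(\alpha_x)$.

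Two further zeros force $f=0$, which gives (P1). For a coalition $\{u,v\}$, a polynomial of degree at most $2$ can vanish at $\alpha_u,\alpha_v$ and take any value at $0$. Twins use the same such polynomial, and users of different classes use separate ones in separate symbols. This gives (P2), so $R_2=2$ is achievable.

\subsection{General Scheme for Theorem~\ref{thm:main}}\label{sec:ach1}
Let $n=m\ge1$ and $\ell=\min\{T+1,\nu\}$. Assign vectors in $\F^\ell$ to the twin classes so that any $\ell$ of them are independent, for example Vandermonde vectors. Let $g_u$ be the vector of the class of $u$. Fix distinct $\alpha_1,\dots,\alpha_K,\gamma_1,\dots,\gamma_m\in\F$. Let $(y,s)\in\cV_u$ if some polynomial $f$ of degree less than $U$ satisfies
\[
f(\alpha_u)=0,\qquad f(\alpha_x)=g_u^\top y(x)\quad(x\in\cN_u),\qquad (f(\gamma_1),\dots,f(\gamma_m))=s.
\]
If $g_u^\top y(x)=0$ at $k$ neighbors, then $f$ has $U$ zeros, so $s=0$. This proves (P1).

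For (P2), fix $\cC$, $i$ and $s$, and let $Q$ be a twin class meeting $\cC$. All $u\in Q\cap\cC$ have the same neighbors outside $\cC$. They therefore share the value $a_{ui}$ and the set $\cC\cup(\cN_u\setminus\cD_i)$. If $a_{ui}=0$, put $f_Q=0$. Otherwise choose $f_Q$ of degree less than $U$ with
\[
(f_Q(\gamma_1),\dots,f_Q(\gamma_m))=s,\qquad f_Q(\alpha_x)=0\quad\text{for }x\in\cC\cup(\cN_u\setminus\cD_i).
\]
This is possible because there are at most $m+T+1+\beta=U$ conditions.

At most $\ell$ classes meet $\cC$, so their vectors are independent. For each $x\in\cD_i\setminus\cC$ we can therefore choose $y(x)$ whose inner product with the vector of $Q$ is $f_Q(\alpha_x)$, for all these classes at once. Put $y(x)=0$ elsewhere. For $u\in Q\cap\cC$, the prescribed zeros give $g_u^\top y(x)=f_Q(\alpha_x)$ at the remaining neighbors of $u$ as well. So (P2) holds, and $(1,\ell/m)$ is achievable.

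The proof of (P1) shows that user $u$ needs only the symbol $g_u^\top Y(x)$ from neighbor $x$. Sending just this symbol over the link from $x$ to $u$ reveals no more than the broadcast. Hence $(1,1/m)\in\cR^*_{\rm link}$.

\subsection{Scheme for Theorem~\ref{thm:one}}
We always have $\tau\ge k-1$. If $\tau=k-1$, the claimed rate is $2/(U-2)$, which Theorem~\ref{thm:main} achieves. So assume $\tau\ge k$. Then
\begin{equation}
c_{uv}\le k-2\quad\text{for all adjacent $u,v$ that are not twins}.\label{eq:adj}
\end{equation}
We take $\ell=2$ and $n=\min\{2(k-1),\tau\}$, so that $\ell/n$ is the claimed rate.

Let $\cP$ be the space of polynomials of degree less than $k$. Fix distinct $\alpha_x\in\F$ and nonzero $\theta_x\in\F$. For $x\in\cN_u$, define a functional on $\cP$ by
\[
e_{ux}(f)=\begin{cases}f(\alpha_x)-(\theta_x/\theta_u)f(\alpha_u)&\text{if $x$ and $u$ are twins},\\ f(\alpha_x)&\text{otherwise}.\end{cases}
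\]
For fixed $u$, the determinant of any $k$ of these is a polynomial in the ratios $\theta_x/\theta_u$. Its constant term is a nonzero Vandermonde determinant. We may thus choose the $\theta_x$ so that, for every $u$, any $k$ of the $e_{ux}$ are independent.

Assign to each twin class a linear map $\cP^2\to\F^n$, to be chosen below, and let $\Phi_u$ be the map of the class of $u$. Applying $e_{ux}$ componentwise, put
\[
\cV_u=\big\{\big((e_{ux}(\mathbf f))_{x\in\cN_u},\ \Phi_u\mathbf f\big):\mathbf f\in\cP^2\big\}.
\]
Independence of the functionals gives (P1). It suffices to prove (P2) for coalitions $\{u,v\}$ of size two, since a singleton can be enlarged without including $i$.

Let $\cE_{uv}$ be the space of pairs $(f,h)\in\cP\times\cP$ such that $e_{ux}(f)=e_{vx}(h)$ for all common neighbors $x$ and, if $u,v$ are adjacent, $e_{uv}(f)=e_{vu}(h)=0$. Two elements of $\cE_{uv}$, written together as $(\mathbf f,\mathbf h)\in\cE_{uv}^2$, define a vector $y$ that equals $e_{ux}(\mathbf f)$ on $\cN_u$, equals $e_{vx}(\mathbf h)$ on $\cN_v$, and is zero elsewhere. It vanishes at $u$ and $v$. So (P2) holds if the image of
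\begin{equation}
\cE_{uv}^2\to\F^n\times\F^n,\qquad(\mathbf f,\mathbf h)\mapsto(\Phi_u\mathbf f,\Phi_v\mathbf h)\label{eq:pair}
\end{equation}
contains $(a_{ui}s,a_{vi}s)$ for all $i\notin\{u,v\}$ and all $s$.

If $u,v$ are not adjacent, no common neighbor is a twin of either, since a neighbor of $v$ that is a twin of $u$ would force $u\in\cN_v$. In this case $\cE_{uv}$ consists of the pairs that agree at $c_{uv}$ given points.

\emph{Twins:} Here $\cE_{uv}$ contains $(f,f)$ for all $f$ in a subspace $\cP'$ of dimension at least $k-1$. If $u,v$ are not adjacent, take $\cP'=\cP$. Otherwise take the subspace defined by $f(\alpha_u)/\theta_u=f(\alpha_v)/\theta_v$. Since $n\le2(k-1)$, some choice of $\Phi_u=\Phi_v$ maps $(\cP')^2$ onto $\F^n$. This suffices because $a_{ui}=a_{vi}$.

\emph{Other pairs:} We claim that $\dim\cE_{uv}\ge\tau_{uv}$ and that both coordinate projections of $\cE_{uv}$ have dimension at least $k-1$. If $u,v$ are not adjacent, the dimension is $k+(k-c_{uv})^+=\tau_{uv}$ and both projections equal $\cP$. If they are adjacent, there are $c_{uv}+2$ constraints, so by~\eqref{eq:adj} the dimension is at least $2k-2-c_{uv}=\tau_{uv}$. Moreover, every $f$ with $e_{uv}(f)=0$ extends to a pair, because only $c_{uv}+1\le k$ independent functionals of $h$ are prescribed. The same holds with $u$ and $v$ exchanged, which proves the claim.

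Let $\cL_1$ and $\cL_2$ be the spaces of functionals on $\cE_{uv}^2$ that depend only on $\mathbf f$ and only on $\mathbf h$, respectively. Each has dimension at least $2(k-1)\ge n$. Their sum is the whole dual space, of dimension at least $2\tau\ge2n$. Take a basis of $\cL_1\cap\cL_2$, of size $b_0$, and extend it by $b_j$ elements to a basis of $\cL_j$. The three dimension bounds give $(n-b_1)^++(n-b_2)^+\le b_0$. We can therefore select $n$ basis elements in each $\cL_j$ with no element used twice. They define maps $\Phi_u,\Phi_v$ for which~\eqref{eq:pair} is onto.

Each pair thus imposes one satisfiable rank condition on the maps. Over a large extension all these conditions hold together, and Lemma~\ref{lem:coset} applies.

\subsection{Scheme for Theorems~\ref{thm:overlap} and~\ref{thm:random}}
Suppose $\epsilon_t<k$. Choose a positive integer $b$ such that $n=b(k-\epsilon_t)$ is an integer, and put $\ell=tb$. User $u$ will read $b$ symbols of each block. Take matrices
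\[
\Gamma_{ux}\in\F^{b\times\ell}\quad(x\in\cN_u),\qquad P_u\in\F^{b(d_u-k)\times bd_u},\qquad\Phi_u\in\F^{n\times bd_u}.
\]
Write $\hat y_u=(\Gamma_{ux}y(x))_{x\in\cN_u}$, and let $\cV_u=\{(y,\Phi_u\hat y_u):P_u\hat y_u=0\}$.

Property (P1) holds if any $d_u-k$ of the $d_u$ column blocks of $P_u$ form an invertible matrix. These rank conditions are satisfiable. Property (P2) holds if, for every coalition $\cC$, the map
\begin{equation}
y\mapsto(P_u\hat y_u,\Phi_u\hat y_u)_{u\in\cC},\label{eq:onto}
\end{equation}
restricted to vectors vanishing on $\cC$, is onto. It remains to show that this is satisfiable for each fixed $\cC$.

User $u$ contributes $n_u=b(d_u-k)+n=b(d_u-\epsilon_t)$ coordinates to~\eqref{eq:onto}. Form a flow network with arcs from a source to each $u\in\cC$ of capacity $n_u$, from $u$ to each $x\in\cN_u\setminus\cC$ of capacity $b$, and from each $x\notin\cC$ to a sink of capacity $tb$. Consider a cut whose source side meets $\cC$ in $\cB$. If $\cB=\emptyset$, its capacity is at least $\sum_{u\in\cC}n_u$. Otherwise it is at least
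\[
\sum_{u\in\cC\setminus\cB}n_u+b\sum_{x\notin\cC}\min\{|\cN_x\cap\cB|,t\}
=\sum_{u\in\cC\setminus\cB}n_u+b\Big(\sum_{u\in\cB}d_u-E_t(\cB,\cC)\Big)\ge\sum_{u\in\cC}n_u.
\]
By the max-flow min-cut theorem, an integral flow $(\varphi_{ux})$ saturates all source arcs. Let $\Gamma_{ux}$ copy $\varphi_{ux}$ coordinates of $y(x)$, using disjoint coordinates for different $u$. Let the $n_u$ rows of $P_u$ and $\Phi_u$ select the $n_u$ coordinates copied for $u$. Then~\eqref{eq:onto} is a coordinate projection, so it is onto. Over a large extension all the conditions hold together. This proves $R_2^*\le t/(k-\epsilon_t)$.

Now let $G$ be the random graph of Theorem~\ref{thm:random}. By Hoeffding's inequality and a union bound, with probability tending to one,
\begin{equation}
\big|\{x\notin\cB:\cN_x\cap\cB=\cB'\}\big|=Kp^{|\cB'|}(1-p)^{|\cB|-|\cB'|}+O(K^{2/3})\label{eq:types}
\end{equation}
uniformly over all $\cB'\subseteq\cB$ with $|\cB|\le T+1$. On this event and for large $K$, all degrees exceed $U$. Also $E_t(\cB,\cC)=K\psi(|\cB|)+o(K)$, where $\psi(j)=\E(J_j-t)^+$ and $J_j\sim{\rm Binomial}(j,p)$.

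We have $\psi(0)=0$, and $\psi(j+1)-\psi(j)=p\Pr[J_j\ge t]$ is nondecreasing in $j$. So $\psi(j)/j$ is nondecreasing, and $\epsilon_t=K\psi(T+1)/(T+1)+o(K)$. The term $t=T+1$ shows that $r>0$. Using a value of $t$ that attains $r$, we obtain
\begin{equation}
1/R_2^*\ge Kr-o(K).\label{eq:randach}
\end{equation}

\section{Converse Proofs}
We begin with a consequence of security that underlies all our second-round bounds. It holds for both broadcast and per-link messages.

\begin{lemma}\label{lem:hidden}
Let $\cC$ be a coalition, $i\notin\cC$ and $\cU_1=[K]\setminus\{i\}$. Then $W_i$ is independent of $(W_{-i},Z_{\cC},X_{[K]},Y^{\cU_1}_{\cU_1})$.
\end{lemma}
\begin{IEEEproof}
The pair $(S^{\cU_1}_{\cC},W_{\cC})$ is a function of $W_{-i}$. The chain rule applied to~\eqref{eq:sec} therefore gives $I(W_i;X_{[K]},Y^{\cU_1}_{\cU_1}\mid W_{-i},Z_{\cC})=0$. Also $I(W_i;W_{-i},Z_{\cC})=0$. Add the two identities.
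\end{IEEEproof}

We use correctness only with $\cU_1=[K]$. It then says that $S_u^{[K]}$ is determined by $X_{[K]}$, $W_u$, $Z_u$ and the second-round messages to $u$ from any $k$ neighbors.

\subsection{Infeasibility and Converse for Theorem~\ref{thm:main}}
Choose $u$ and $i\in\cN_u$ with $|\cN_u\setminus\cD_i|=\beta$. In this subsection $Y_x$ denotes the message that $x$ sends to $u$, so that both models are covered.

\emph{First round:} The variables $(X_i,W_{-i},Z_{-i})$ determine $X_{[K]}$ and every $Y_x^{[K]}$ with $x\in\cN_u\setminus\{i\}$. There are at least $k$ such neighbors. So these variables determine $S_u^{[K]}$, and hence $W_i$. Thus $L=H(W_i\mid W_{-i},Z_{-i})\le L_X$.

\emph{Second round:} Choose $k$ users in $\cN_u\setminus\{i\}$ in three disjoint groups. The group $\cA_0$ has $\min\{\beta,k\}$ users outside $\cD_i$. The group $\cA_1$ has $\min\{T,k-|\cA_0|\}$ further users. The last group $\cA_2$ then has $m^+$ users. Let $\cC=\{u\}\cup\cA_1$, and let $V$ be the tuple that is independent of $W_i$ by Lemma~\ref{lem:hidden}.

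A user $x\in\cA_0$ neither hears nor detects $i$. So $Y_x^{[K]}=Y_x^{[K]\setminus\{i\}}$, which is part of $V$. For $x\in\cA_1$, the message $Y_x^{[K]}$ can be computed from $V$. Hence $V$ and $Y^{[K]}_{\cA_2}$ determine $S_u^{[K]}$, and with it $W_i$. It follows that
\[
L=H(W_i\mid V)\le H\big(Y^{[K]}_{\cA_2}\big)\le m^+L_Y.
\]
This is impossible if $m\le0$, and it gives $R_2\ge1/m$ otherwise. Theorem~\ref{thm:main} is proved.

\subsection{Example 1 and a Converse for Several Decoders}
In Example~1, let users $1$ and $3$ collude and let $\cU_1=[5]$. User $1$ can decode from users $3,4$, and user $3$ can decode from users $1,4$. The single broadcast of user $4$ thus gives the coalition both $W_4+W_5$ and $W_2+W_4+W_5$. The coalition knows nothing about these sums beforehand, so $L_Y\ge2L$. The next lemma proves this in general.

\begin{lemma}\label{lem:cover}
Let $\cC$ be a coalition, $\cB\subseteq\cC$ and $\cA\subseteq[K]\setminus\cC$. Suppose that each $u\in\cB$ has at least $k$ neighbors in $\cA\cup\cC$. Let $\rho$ be the rank over $\F_q$ of $(a_{ui})_{u\in\cB,\,i\notin\cC}$. Then every broadcast scheme satisfies $|\cA|L_Y\ge\rho L$.
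\end{lemma}
\begin{IEEEproof}
Let $V=(X_{[K]},W_{\cC},Z_{\cC})$. By the chain rule and Lemma~\ref{lem:hidden},
\[
I(W_{[K]\setminus\cC};V)\le\sum_{i\notin\cC}I(W_i;V,W_{-i})=0.
\]
So the inputs outside $\cC$ are uniform given $V$, and $H(S^{[K]}_{\cB}\mid V)=\rho L$. Now $V$ determines $Y^{[K]}_{\cC}$. By correctness, applied to each $u\in\cB$ separately, $V$ and $Y^{[K]}_{\cA}$ determine $S^{[K]}_{\cB}$. Hence $\rho L\le H(Y^{[K]}_{\cA})\le|\cA|L_Y$.
\end{IEEEproof}

\subsection{Converse for Theorem~\ref{thm:one}}
Theorem~\ref{thm:main} gives $R_2^*\ge1/(U-2)$. Suppose that $u,v$ are not twins, and take $\cB=\cC=\{u,v\}$. Outside $\cC$ their adjacency rows are distinct nonzero vectors of zeros and ones, so $\rho=2$ over every field. Each of the two users needs $k_{uv}$ neighbors in $\cA$. Take $\min\{c_{uv},k_{uv}\}$ common neighbors, and complete each user's quota with its other neighbors outside $\cC$. Then $|\cA|=\tau_{uv}$, and Lemma~\ref{lem:cover} gives $R_2^*\ge2/\tau_{uv}$.

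\subsection{Converse for Theorem~\ref{thm:overlap}}
Let $(\cB,\cC)$ attain $\epsilon_1$. Let $\cA_0$ be the set of users outside $\cC$ with at least two neighbors in $\cB$. For $u\in\cB$, put $h_u=|\cN_u\cap(\cC\cup\cA_0)|$. Condition~\eqref{eq:overlap} gives $h_u\le k$.

The other $d_u-h_u\ge k+1-h_u\ge1$ neighbors of $u$ lie outside $\cC$ and are adjacent to no other member of $\cB$. In particular $\rho=|\cB|$. For each $u\in\cB$, add $k-h_u$ of these neighbors to $\cA_0$. The resulting set $\cA$ satisfies the hypothesis of Lemma~\ref{lem:cover}, and
\[
|\cA|=|\cA_0|+\sum_{u\in\cB}(k-h_u)=k|\cB|-E_1(\cB,\cC)=|\cB|(k-\epsilon_1).
\]
Since $k>T$, the set $\cA$ is nonempty. So $\epsilon_1<k$ and $R_2^*\ge1/(k-\epsilon_1)$.

\subsection{Converse for Theorem~\ref{thm:random}}
Assume~\eqref{eq:types}, let $K$ be large, and let $\cB=\cC$ be any $T+1$ users. Call $\cN_x\cap\cC$ the \emph{type} of $x\notin\cC$. Every singleton type occurs, so $\rho=T+1$. Since $0<(T+1)\sigma<\E J$, there are $t\in[T+1]$ and $\eta\in[0,1]$ with
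\begin{equation}
\sum_{j>t}j\Pr[J=j]+\eta t\Pr[J=t]=(T+1)\sigma.\label{eq:eta}
\end{equation}
Put into $\cA$ all users whose type has size greater than $t$. From each type of size $t$, add a fraction $\eta$ of its users, rounded down.

The choice is symmetric in the members of $\cC$. By \eqref{eq:types} and~\eqref{eq:eta}, each of them therefore has $\sigma K+o(K)$ neighbors in $\cA$. Adding $o(K)$ users raises each count to at least $k$. Using~\eqref{eq:eta} again,
\[
\frac{|\cA|}K=\Pr[J>t]+\eta\Pr[J=t]+o(1)=\frac{(T+1)\sigma-\E(J-t)^+}t+o(1)\le(T+1)r+o(1).
\]
Lemma~\ref{lem:cover} gives $1/R_2^*\le Kr+o(K)$, which matches~\eqref{eq:randach}.

\subsection{Proofs of the Corollaries}
\begin{IEEEproof}[Proof of Corollary~\ref{cor:links}]
The two ends of a removed edge are twins, and so are the $K-2j$ untouched users. Thus $\nu\le j+1$, and Theorem~\ref{thm:main} gives the upper bound.

For the lower bound, let $\cB=\cC$ consist of one end of each removed edge and $T+1-j$ untouched users. Let $\cA$ consist of $U-T-1$ further untouched users. There are enough of them, since $K-2j\ge U-j$. Each member of $\cC$ is adjacent to the other $k$ users of $\cA\cup\cC$. Outside $\cC$, an untouched user has the all-ones row. The rows of the $j$ chosen ends differ from it by distinct unit vectors, all supported outside $\cA$. So $\rho=j+1$, and Lemma~\ref{lem:cover} applies.
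\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:hard}]
We reduce from the NP-complete problem of deciding whether a graph $G_0$ has a clique of size $T+1$~\cite{karp}. We may assume $1\le T<|V(G_0)|$. Put $\mu=2T(T+1)+1$ and $U=T(\mu+1)+1$. Replace each edge of $G_0$ by $\mu$ paths of length two. Let $G$ be the Cartesian product of the result with the point--line incidence graph of a projective plane of prime order between $U$ and $2U$. Then $G$ can be built in polynomial time and has minimum degree at least $U$.

Two users of $G$ have either $\mu$ common neighbors or at most two. Call the pairs of the first kind \emph{heavy}. They form disjoint copies of $G_0$. Condition~\eqref{eq:overlap} holds because $U>T(\mu+1)$, so by Theorem~\ref{thm:overlap} the value $R_2^*$ determines $\epsilon_1$.

If $G_0$ has a clique of size $T+1$, taking $\cB=\cC$ to be a copy of it gives $\epsilon_1\ge\mu T/2$. Otherwise, every nonempty $\cB$ of size at most $T+1$ contains at most $|\cB|\big(\frac T2-\frac1{T+1}\big)$ heavy pairs. Since $(j-1)^+\le\binom j2$,
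\[
\frac{E_1(\cB,\cC)}{|\cB|}\le T+\frac1{|\cB|}\sum_{\{u,v\}\subseteq\cB}c_{uv}\le2T+\frac{\mu T}2-\frac\mu{T+1}<\frac{\mu T}2.
\]
So the clique exists if and only if $\epsilon_1\ge\mu T/2$.
\end{IEEEproof}

\section{Conclusion}
We extended the rate characterization of DSA with dropouts from the complete graph to all graphs of minimum degree at least $U$. Feasibility and the per-link rate region are determined by the single number $U-T-1-\beta$. The broadcast rate also depends on how the neighborhoods of colluding users overlap. It exceeds the per-link rate by a factor of at most $T+1$, and this factor can occur.

The exact broadcast rate on a general graph remains open for $T\ge2$ under global detection, and for $T\ge1$ under other detection patterns. We have also not optimized the key sizes.

\end{document}
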